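# A Quadratic-Time Threshold for the Value of Feedback in Objective Selection by a Hill Climber on Separable Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the EA + RL method, an agent observes a running evolutionary algorithm and chooses the fitness function for each step. We determine how much such an agent can gain over a blind schedule, which observes nothing. We consider the Random Mutation Hill Climber on $N$ bits with a constant number of fitness functions, all additively separable over the same blocks of bounded size. For every agent, except with polynomially small probability, a blind replay of a successful run of $T$ steps leaves only $O(T/N+\log N)$ blocks non-optimal in expectation. For problems that repeat one block, a problem-dependent blind schedule therefore matches any runtime $cN\ln^d N$, $d\ge1$, including the leading constant. A runtime $O(N^\rho)$ with $1<\rho<2$ yields a blind runtime $O(N^{1/(2-\rho)})$, and this exponent is optimal for every rational $\rho$ in this range. At $\rho=2$ the gap becomes exponential: on a problem with four-bit blocks, feedback gives $O(N^2\log N)$ steps, while every blind schedule needs $2^{\Omega(N)}$.**

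## I. Introduction

Buzdalov, Buzdalova and Shalyto [1] gave the first runtime analysis of EA + RL, a method in which reinforcement learning selects among auxiliary fitness functions. They treated one agent on one model problem. As long-term goals they named results for whole classes of problems and algorithms, and a framework for analyzing such combinations.

This paper gives such a result for the hill climber of [1]. It covers every agent, whatever its states, rewards and learning rule, and every set of fitness functions that are additively separable over common blocks of bounded size.

The question is what *feedback* is worth. An agent makes $N$ informed decisions in $N$ steps. We prove that, up to a logarithmic additive term, these decisions gain only a constant number of blocks over a blind schedule. For problems that repeat one block, this gives the following picture.

TABLE I. The worth of feedback on problems that repeat one block

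| Runtime of some agent | Runtime of a blind schedule for the same problem |
|---|---|
| $(c+o(1))N\ln^dN$, $d\ge1$ | at most $(c+o(1))N\ln^dN$ |
| $O(N^\rho)$, $1<\rho<2$ | $O(N^{1/(2-\rho)})$; the exponent is optimal for rational $\rho$ |
| $O(N^2\log N)$ | may have to be $2^{\Omega(N)}$ |

## II. Previous Results and Motivation

### A. EA + RL Method

The method [2] is given a *target* fitness function and several *auxiliary* ones. Before each generation an agent picks the function to be used in selection. Its reward is the resulting change of the target. An auxiliary function may help, may obstruct, or may do each at different times.

### B. Previous Results

In [1] the target is OneMax and the auxiliary function counts zeros. Greedy Q-learning solves this problem in $\Theta(N\log N)$ steps. Later work treated the $(1+1)$ EA [3], random exploration [4], and a plateau function on which an auxiliary function helps [5]. For operator selection, a reinforcement learning hyper-heuristic was recently shown to be optimal for its two operators on LeadingOnes, up to lower-order terms [6]. These results concern particular benchmarks.

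The closest general results come from control theory.

- Mean-field results [7], [8] approximate the control of many identical Markov chains by a deterministic problem on a fixed horizon. A runtime analysis needs horizons that grow with $N$, and must account for the last few chains.
- In random population control [9], [10], one action is applied to many copies of a Markov decision process. These papers decide whether all copies can be brought to a goal almost surely, with no bound on the time. Their strategy of isolating one copy at a time reappears in Section V-A.
- Touchette and Lloyd [11] bound the advantage of closed-loop control by the information the controller gathers. Our bound is in the same spirit, but it holds even if the agent observes everything.

### C. Motivation

An adaptive method may succeed because it reacts to the run, or merely because it varies its choices. Karafotias, Hoogendoorn and Eiben [12] argued that experiments should separate these two effects. We separate them by proof. As a by-product, a lower bound for all agents can be obtained from a deterministic linear system describing a single block.

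## III. Model Problem and Algorithm

### A. Separable Problems

The $N$ bit positions are partitioned into *blocks* of at most $b$ bits. There are $k$ fitness functions $f_1,\dots,f_k$, and $f=f_1$ is the target. Each function is a sum of one real-valued term per block, depending only on the bits of that block. The terms may differ between blocks. The numbers $b$ and $k$ are constants.

A block is *optimal* if it maximizes its term of $f$. The *type* of a block consists of its size, its set of optimal contents, and, for each $a$, the set of one-bit flips that do not decrease its term of $f_a$. A *block state* is a pair of a type and a content. Let $n$ be the number of block states of the types that occur. It is bounded in terms of $b$ and $k$.

A problem is *uniform* if all blocks have $b$ bits and the same type. It then has one instance for each multiple $N$ of $b$. A repeated group of different blocks can be merged into one block. The problem of [1] is uniform with $b=1$.

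### B. RMHC + Agent Algorithm

**Algorithm 1** Random Mutation Hill Climber controlled by an agent

1. Let $x$ be the all-zero string or a uniformly random string.
2. Repeat the following *step*:
   - the agent chooses $a\in\{1,\dots,k\}$;
   - $x'$ is obtained from $x$ by flipping a uniformly random bit;
   - if $f_a(x')\ge f_a(x)$, then $x\leftarrow x'$.

All results hold for both initializations. The run *succeeds* when an optimum of $f$ is first evaluated. At that moment $x$ has at most one non-optimal block.

An *agent* is any randomized rule for choosing $a$. It may know the problem and the entire past, but not the coming mutation. This includes the Q-learning agents of [1]. An agent is *blind* if its sequence of choices is independent of the initial string and of the mutations.

Restarts need no separate treatment. Suppose that an agent with restarts succeeds within $T$ steps with probability $p$, where a restart counts as a step. One of its at most $T+1$ runs contributes at least $p/(T+1)$. An agent without restarts can simulate the earlier runs internally and then perform this one. It is blind if the original agent is blind.

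### C. Recording and Replay

Let the steps occur at the points of an independent Poisson process of rate $N$, so that each bit is mutated at rate one. The time of step $T$ has mean $T/N$ and variance $T/N^2$. By Chebyshev's inequality, the time $\tau$ of success satisfies

$$\Pr\Big[\tau\le \frac{T+\sqrt{2T}}{N}\Big]\ \ge\ \frac12\Pr[\text{success within }T\text{ steps}].\tag{1}$$

Let $a(t)$ be the function chosen for the next step after time $t$. The *recording* up to time $t$ is $a(\cdot)$ restricted to $[0,t)$. To *replay* it, start a fresh run with a fresh Poisson clock, and use $f_{a(s)}$ in a step that falls at time $s$. A replay of a fixed recording is a blind agent, and its blocks evolve independently. For a uniform problem, a recording can be replayed at any size, and the law of a single block does not depend on the size.

Let $X_t(q)$ be the number of blocks in state $q$ in the agent's run. Let $Y_t(q)$ be the expected number in a replay, with the recording held fixed. Put $c_a(p,q)=1$ if $p\to q$ is a flip accepted by $f_a$, and $c_a(p,q)=0$ otherwise. Put $d_a(p)=\sum_qc_a(p,q)\le b$. Then $Y_0=E[X_0]$ and

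$$\dot Y_t(q)=\sum_pY_t(p)\,c_{a(t)}(p,q)-d_{a(t)}(q)\,Y_t(q).\tag{2}$$

This equation preserves nonnegativity and total mass. We compare count vectors by

$$H(X,Y)=\sum_q\Big(\sqrt{X(q)}-\sqrt{Y(q)}\Big)^2.$$

## IV. Main Result

**Theorem 1.** *For every separable problem as in Section III-A, every agent and every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$H(X_t,Y_t)\le2\big(bnt+5n\ln(N+n)+\lambda\big)\quad\text{for all }t\ge0.$$

**Theorem 2.** *Fix a uniform problem and a constant $\kappa\ge0$. Suppose that for every large $N$ some agent, possibly with restarts, succeeds within $T(N)$ steps with probability at least $N^{-\kappa}$.*

*(a) If $T(N)\le(c+o(1))N\ln^dN$ with $c>0$ and $d\ge1$, then a blind agent succeeds within $(c+o(1))N\ln^dN$ steps with probability $1-o(1)$.*

*(b) If $T(N)=O(N^\rho)$ with $1<\rho<2$, then a blind agent succeeds within $O(N^{1/(2-\rho)})$ steps with probability at least $1/2$.*

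*Proof:* The Feedback Lemma gives a potential whose expected growth rate is bounded, whichever function is chosen. We bound its initial value and compare it with $H$, which proves Theorem 1. Theorem 2 follows by recording a run on a larger instance and replaying it on a smaller one.

### A. Feedback Lemma

Let $y_t$ solve (2), with the same choices $a(t)$, from the initial value $y_0(q)=Y_0(q)+1$. Write $\pi(j;\mu)=e^{-\mu}\mu^j/j!$ for the Poisson probabilities, and define

$$U_t=\prod_q\frac1{y_t(q)\,\pi(X_t(q);y_t(q))}=\prod_q\frac{X_t(q)!\;e^{y_t(q)}}{y_t(q)^{X_t(q)+1}}.$$

Without feedback, independent Markov chains preserve product Poisson laws [13]. Thus $U_t$ measures how unlikely the actual counts would be without feedback. The extra factors $1/y_t(q)$ produce the cancellation below.

**Lemma 1.** *For every agent, $e^{-bnt}U_t$ is a supermartingale.*

*Proof:* Include the agent's random bits in the initial information. Then $a(t)$ is determined by the past and is constant between steps. Since $y_t(q)\ge e^{-bt}$, the process $U_t$ is bounded on bounded time intervals. It therefore suffices to show that its drift is at most $bnU_t$. We omit the subscripts $t$ and $a(t)$.

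A block moves from $p$ to $q$ at rate $X(p)c(p,q)$. This multiplies $U$ by

$$\frac{(X(q)+1)\,y(p)}{X(p)\,y(q)}.$$

So the jumps contribute to the drift at most $U$ times

$$\sum_{p,q}c(p,q)\,(X(q)+1)\frac{y(p)}{y(q)}-\sum_pd(p)X(p).\tag{3}$$

Here we have added the nonnegative terms with $X(p)=0$.

Between jumps, $\sum_qy(q)$ is constant. By (2), the derivative of $\ln U$ is

$$-\sum_q(X(q)+1)\frac{\dot y(q)}{y(q)}=-\sum_{p,q}c(p,q)\,(X(q)+1)\frac{y(p)}{y(q)}+\sum_qd(q)(X(q)+1).\tag{4}$$

The sum of (3) and (4) is $\sum_qd(q)\le bn$. ∎

### B. Initial Value of the Potential

Put $K=N+n\ge3$, and let $m_\theta$ be the number of blocks of type $\theta$. Blocks of one type start independently with the same law. Independent Poisson variables conditioned on their sum are multinomial. Hence every possible value $\xi$ of $X_0$ satisfies

$$\prod_q\pi(\xi(q);Y_0(q))=\Pr[X_0=\xi]\prod_\theta\pi(m_\theta;m_\theta).$$

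We have $\pi(j;\mu+1)\ge e^{-1}\pi(j;\mu)$, $\pi(m;m)\ge1/(e\sqrt m)$ and $y_0(q)\ge1$. There are at most $n/2$ types and at most $(N+1)^n$ vectors $\xi$. Therefore

$$E[U_0]\le e^n\,(e\sqrt N)^{n/2}\,(N+1)^n\le K^{3n}.\tag{5}$$

### C. Distance to the Replay

Apply the maximal inequality for nonnegative supermartingales to Lemma 1. By (5), with probability at least $1-e^{-\lambda}$,

$$\ln U_t\le bnt+3n\ln K+\lambda\quad\text{for all }t.$$

For integers $j\ge0$ and reals $\mu>0$, the inequalities $\ln j!\ge j\ln j-j$ and $\ln s\le s-1$ give

$$-\ln\pi(j;\mu)\ge j\ln(j/\mu)-j+\mu\ge(\sqrt j-\sqrt\mu)^2.$$

Since $y_t(q)\le K$, it follows that $H(X_t,y_t)\le\ln U_t+n\ln K$.

The difference $y_t-Y_t$ solves (2) from the all-ones vector. It is thus nonnegative with total mass $n$, which gives $H(y_t,Y_t)\le n$. Finally,

$$H(X_t,Y_t)\le2H(X_t,y_t)+2H(y_t,Y_t)\le2(bnt+4n\ln K+\lambda+n).$$

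This proves Theorem 1. ∎

For any set $Z$ of block states, the triangle inequality gives

$$\Big|\sqrt{X_t(Z)}-\sqrt{Y_t(Z)}\Big|\le\sqrt{H(X_t,Y_t)}.$$

So during the first $o(N^2)$ steps, with high probability, all counts are within $o(N)$ of their expectations in the replay.

Now let $Z$ be the set of non-optimal states. Then $X_\tau(Z)\le1$, so on the event of Theorem 1 a successful run satisfies

$$Y_\tau(Z)\le2+2H(X_\tau,Y_\tau)=O(\tau+\log N+\lambda).\tag{6}$$

By a Chernoff bound, step $T$ occurs after time $2T/N+1$ with probability at most $e^{-N/8}$. The clock is independent of the run, so we obtain the following.

**Corollary 1.** *Fix $\kappa>0$. For every separable problem and every agent, the following holds with probability $1-O(N^{-\kappa})$. If the run succeeds in step $T$, then its replay leaves $O(T/N+\log N)$ blocks non-optimal in expectation.*

### D. Runtime Analysis

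We prove Theorem 2. By Section III-B, we may remove restarts at the price of a larger $\kappa$. We may also assume that $T(N)$ equals its stated upper bound.

Run the agent on an instance of size $M$, and put $L=(T(M)+\sqrt{2T(M)})/M$. By (1), we have $\tau\le L$ with probability at least $M^{-\kappa}/2$. With $\lambda=\kappa\ln M+\ln4$, this event intersects the event of Theorem 1.

By (6), some recording of length at most $L$ therefore leaves each of the $M/b$ identical blocks non-optimal with probability $O((L+\log M)/M)$.

Replay this recording at size $N$. By the union bound, it fails with probability

$$O\big(N(L+\log M)/M\big).\tag{7}$$

Its number of steps is Poisson with mean at most $NL$.

For (a), take $M=b\lceil N\ln^{d+1}N\rceil$. Then $\ln M=(1+o(1))\ln N$, so $L=(c+o(1))\ln^dN$. The bound (7) is $O(1/\log N)$. The number of steps is at most $(1+o(1))NL$ with probability $1-o(1)$.

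For (b), take $M=b\lceil CN^{1/(2-\rho)}\rceil$. Then (7) is $O(NM^{\rho-2})$, which is at most $1/4$ for a large constant $C$. With probability at least $3/4$, the number of steps is at most

$$4NL=O(NM^{\rho-1})=O(N^{1/(2-\rho)}).\qquad∎$$

### E. Unknown Problems

The schedules in Theorem 2 depend on the problem. Levin's time-sharing [14] removes this dependence at a constant factor.

**Corollary 2.** *For each $k$ there is one blind algorithm with restarts that works for all uniform problems with $k$ functions. Its expected runtime is $O(N\log^dN)$ under hypothesis (a) of Theorem 2, and $O(N^{1/(2-\rho)})$ under hypothesis (b). The constants depend on the problem.*

*Proof:* Enumerate all block types. In stage $s=1,2,\dots$, consider each type $i\le s$ whose size divides $N$. Find by exhaustive search the sequence of $2^{s-i}$ choices with the highest success probability for that type. This needs no fitness evaluations. Perform three fresh runs with this sequence.

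Stage $s$ costs $O(2^s)$ steps. Suppose that the true type is $i$, and that a blind agent succeeds within $T\ge1$ steps with probability at least $1/2$. Then every stage with $2^{s-i}\ge T$ succeeds with probability at least $7/8$. The expected cost is $O(2^iT)$. ∎

This algorithm is not meant to be practical. It shows that the bounds of Theorem 2 hold, up to constants, with no knowledge of the block.

## V. On the Tightness of the Bounds

Both lower bounds for blind agents use one observation. Condition on a blind agent's choices and on which block is mutated in each step. Then the blocks evolve independently.

### A. Exponential Gain at Quadratic Time

Consider $m=N/4$ blocks of four bits. The terms depend only on the number of ones in the block.

TABLE II. Block terms of the four-bit problem

| Number of ones | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| target $f$ | 2 | 1 | 0 | 2 | 4 |
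| $f_2=-f$ | −2 | −1 | 0 | −2 | −4 |
| $f_3$ | 1 | 0 | 1 | 0 | 1 |

**Theorem 3.** *Fix $\delta\in(0,1/2)$. On this problem:*

*(a) An agent that sees only target values makes $(1-\delta)m$ blocks optimal within $O(N^2)$ steps, and succeeds within $O(N^2\log N)$ steps, with probability $1-o(1)$.*

*(b) A blind agent makes $(1/2+\delta)m$ blocks optimal within $T$ steps with probability at most $(T+1)e^{-\delta^2N/2}$.*

*(c) For some $\varepsilon>0$, every agent succeeds within $\varepsilon N^2$ steps with probability only $e^{-\Omega(N)}$.*

*Proof:* (a) First use $f$ for $CN\ln N$ steps, where $C$ is a large constant. With probability $1-o(1)$, every block is then 0000 (*bad*) or 1111 (*good*).

Now repeat the following cycle. Use $f_2$ for one step, which flips a bit in a uniformly random block.

- If the reward is $-2$, the block was good. Use $f$ until the target changes. The block is then good again.
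- If the reward is $-1$, the block was bad. Use $f_3$ until the target changes. If it rises, the block is bad again. With probability $3/4$ it falls, and the block has two ones. In that case use $f$ until the target has changed twice. The block is then good with probability $1/2$.

No other block can move during these waits. So good blocks are never lost, and each cycle makes a given bad block good with probability $3/(8m)$.

While at least $\delta m$ blocks are bad, a cycle repairs one with probability at least $3\delta/8$. Hence, with probability $1-o(1)$, $O(N)$ cycles leave at most $\delta m$ bad blocks, and $O(N\log N)$ cycles leave none. A cycle contains at most three waits, each ending with probability at least $1/N$ per step. Chernoff bounds give the claimed times.

(b) Under each of the three functions, the transition probabilities of the number $j$ of ones are invariant under $j\mapsto4-j$. With random initialization, the conditional law of $j$ is therefore symmetric at all times. With zero initialization, $j$ must visit 2 before 4, and its law is symmetric from that visit on.

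So each block is optimal with conditional probability at most $1/2$, independently of the others. Apply Hoeffding's inequality and a union bound over the steps.

(c) By the same symmetry, every replay has $Y_t(Z)\ge N/8$. Take $\lambda$ to be a small constant multiple of $N$. Then (6) forces $\tau=\Omega(N)$, except with probability $e^{-\lambda}$. Now apply (1). ∎

Parts (a) and (b) show that the term linear in $t$ in Theorem 1 cannot be replaced by $o(t)$.

*Remark.* The agent in (a) is designed by hand, but a generic learner also achieves polynomial time. Replace the target terms by $2,\sqrt2,0,\sqrt3,\sqrt5$, and keep $f_2=-f$. This changes no acceptance decision.

The target value, which is the state used in [1], now determines how many blocks have each number of ones. It is thus the state of a Markov decision process with $S\le N^4$ states and three actions. By the strategy above, the optimum is reachable from every state in expected time $B=O(N^2\log N)$.

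For unit costs, the regret bound of [15] implies that their learner, which does not know the transitions, reaches the goal with probability at least $1/2$ within a number of steps polynomial in $S$, $B$ and the number of actions.

### B. The Exponent $1/(2-\rho)$

**Theorem 4.** *For every rational $\rho\in(1,2)$ there is a uniform problem with five fitness functions on which:*

*(a) an agent that sees only target values succeeds within $O(N^\rho\log^3N)$ steps with probability $1-o(1)$;*

*(b) every blind agent succeeds within $N^{1/(2-\rho)}/(\ln N)^{2(\rho-1)/(2-\rho)}$ steps with probability only $e^{-\Omega(\log^2N)}$.*

*Proof:* We define a probabilistic automaton, make each block simulate it, and analyze both kinds of agents on the automaton. The race between two branches is adapted from Gimbert and Oualhadj [16].

**The automaton.** Write $\alpha=\rho-1=i/j$ with positive integers $i<j$. Put $\beta=2^{-i}$ and $\gamma=2^{-j}$, so that $\beta=\gamma^\alpha$. The states are I (initial), A, B, G (goal) and D (dead). There are four letters:

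- *load* sends I to A or B, with probability $1/2$ each;
- *wait* keeps A with probability $\beta$, keeps B with probability $\gamma$, and otherwise sends them to I;
- *commit* sends A to G and B to D;
- *reset* sends every state to I.

States not mentioned stay unchanged. A letter $\sigma$ can be written as a map $q\mapsto\Delta(q,\sigma,c)$, with a label $c$ uniform in $\{1,\dots,2^j\}$.

**The block.** Form a graph with a *rest* vertex $r_q$ for each state $q$ and, for all $q,\sigma,c$, the path

$$r_q-u^1_{q,\sigma}-u^2_{q,\sigma}-u^3_{q,\sigma,c}-u^4_{q,\sigma,c}-u^5_{q,\sigma,c}-r_{\Delta(q,\sigma,c)}.$$

Give the block one bit for each vertex of the form $r$, $u^2$ or $u^4$, and represent that vertex by the corresponding unit vector. Represent each remaining vertex by the sum of its two neighbors. These strings are distinct. Two of them differ in one bit exactly when their vertices are adjacent. Translate all strings modulo two so that $r_{\mathrm I}$ becomes the zero string.

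The target term equals $h$ on each vertex $u^h$. It equals 8 on $r_{\mathrm G}$, 7 on $r_{\mathrm B}$, and 6 on the other rest vertices. On all remaining strings it equals minus the Hamming distance to the graph. Only $r_{\mathrm G}$ is optimal.

For each letter $\sigma$, the auxiliary function $f_\sigma$ has the same term, except that it equals 9 on every $u^1_{q,\sigma}$ and 10 on every $u^2_{q,\sigma}$. No function accepts a move out of the graph.

**Lemma 2.** *There is a constant $C$ such that:*

*(i) With probability at least $1-N^{-3}$, $CN\ln N$ steps of $f$ bring all blocks to rest. If all blocks are at rest, then $CN\ln N$ steps of $f_\sigma$ followed by $CN\ln N$ steps of $f$ apply $\sigma$ once and independently to every block, except with probability $N^{-3}$.*

*(ii) Suppose that a block starts at $r_{\mathrm I}$ and is mutated at most $\ell$ times under a fixed sequence of functions. The probability that it ends optimal is at most the largest probability with which a word of length at most $\ell$ leads from I to G.*

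*Proof:* Under $f$, every content other than a rest vertex has an improving flip, and rest vertices cannot be left. Under $f_\sigma$, a block moves from $r_q$ through $u^1_{q,\sigma}$ to $u^2_{q,\sigma}$ and stays there. Under $f$ it then moves to $u^3_{q,\sigma,c}$ for a uniform $c$, and on to $r_{\Delta(q,\sigma,c)}$. Each phase needs a bounded number of improvements per block, each of probability at least $1/N$ per step. Chernoff and union bounds give (i).

For (ii), define the *position* of a block to be "rest" at any $r_q$, and $(h,\sigma)$ at a vertex $u^h$ with letter $\sigma$. Under every function, the transition probabilities of the position depend neither on $q$ nor on $c$.

Given the history of positions, the labels chosen in the moves $u^2\to u^3$ are therefore independent and uniform. This history also determines which of those moves are undone. The others spell a word of length at most $\ell$. If the block ends at rest, its state is distributed as that of the automaton after this word. ∎

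**Proof of (a).** The agent brings all blocks to rest and applies *reset*. It then performs $C'N^\alpha\ln N$ cycles. In each cycle it notes the target value and applies *load*. It applies *wait* until the target is back at the noted value, and then applies *commit*.

Assume for now that all letters are executed correctly. The target is back at the noted value exactly when no block is in B. Hence no block ever enters D.

Put $s=\lceil\log_{1/\gamma}(2N)\rceil$, and consider a block in I at the start of a cycle. With probability $\beta^s/2$ it enters A and would survive $s$ waits. Independently, with probability at least $1-N\gamma^s\ge1/2$, no other block would remain in B after $s$ waits. So the block reaches G in this cycle with probability at least

$$\beta^s/4\ge\beta(2N)^{-\alpha}/4.$$

Otherwise it returns to I. For large $C'$, all blocks therefore reach G with probability $1-o(1)$.

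A cycle has more than $4s$ waits with probability at most $N\gamma^{4s}\le N^{-3}$. So with probability $1-o(1)$ the agent uses $O(N^\alpha\log^2N)$ letters, and by Lemma 2(i) all are executed correctly. Each letter costs $O(N\log N)$ steps, which proves (a).

**Proof of (b).** Consider a word of length at most $\ell$, where $\ell\ge1$, and let $\eta$ be the probability that it does not lead from I to G. We may discard everything up to and including its last *reset*.

For a *load* at position $t$, let $\varphi_t$ be half the probability of being in I just before it. Let $\zeta_t=\beta^w$, where $w$ is the number of waits between $t$ and the next *commit*. If no *commit* follows, put $\zeta_t=0$. Splitting according to the last departure from I gives

$$\Pr[\mathrm G]=\sum_t\varphi_t\zeta_t,\qquad\Pr[\mathrm D]=\sum_t\varphi_t\zeta_t^{1/\alpha}.$$

Since $\Pr[\mathrm D]\le\eta$ and $\sum_t\varphi_t\le\ell$, Hölder's inequality yields $1-\eta\le\eta^\alpha\ell^{1-\alpha}$. Whether or not $\eta\le1/2$, it follows that

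$$\eta\ge2^{-1/\alpha}\,\ell^{-(1-\alpha)/\alpha}.\tag{8}$$

Let $T=N(N/\ln^2N)^{\alpha/(1-\alpha)}$, which is the bound in (b). With probability $1-e^{-\Omega(N)}$, there are $\Omega(N)$ blocks that start at $r_{\mathrm I}$. Condition on such an initial string, on the agent's choices and on the sequence of mutated blocks.

At least half of these blocks are mutated only $O(T/N)$ times in the first $T$ steps. By Lemma 2(ii) and (8), at any given step each of them is non-optimal with probability $\Omega(\log^2N/N)$, independently of the others. So the probability that at most one block is non-optimal is $e^{-\Omega(\log^2N)}$. A union bound over the $T$ steps completes the proof. ∎

## VI. Conclusion

For the Random Mutation Hill Climber on separable problems with bounded blocks, feedback gains at most a constant number of blocks per $N$ evaluations, up to a logarithmic additive term. On uniform problems it cannot improve even the leading constant of an $N\ln^dN$ runtime over the best blind schedule. Below quadratic time its advantage is polynomial, with the optimal exponent $1/(2-\rho)$. At quadratic time, up to a logarithmic factor, the advantage can be exponential.

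The proof relies on blocks evolving independently under a fixed schedule. It does not cover non-separable functions, or the $(1+1)$ EA, in which one acceptance decision can couple several blocks. It also remains open whether a standard Q-learning rule attains the runtimes of the hand-designed agents of Section V.
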